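# The Smallest Moderate Deviations Constant for Variable-Length Codes with Feedback: Jung's Theorem for Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete memoryless channel (DMC) with capacity $C>0$ for which the largest relative entropy $B$ between two output distributions is finite. Its optimal moderate deviations constant under variable-length feedback coding is $B/C$. We determine how small this constant can be. For every $m\ge2$ we find all pairs $(C,B)$ that arise from such channels with $m$ inputs, with no symmetry assumption. At a given capacity, $B$ is minimized by an $m$-ary symmetric channel, with erasures added when the capacity is below a threshold. The minimizer is unique up to relabeling and splitting of outputs. It follows that the constant exceeds $4$ for $m=2$, and that its minimum is about $2.94$ for $m=3$ and $2.55$ for $m=4$. The result is the analogue for relative entropy of Jung's inequality between radius and diameter. We prove that the same bound holds for $m$ finite-dimensional quantum states, and we solve the classical problem for Rényi divergences of every finite order $\alpha>1/2$.

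## I. Introduction

Feedback leaves the capacity of a DMC unchanged [1], but together with a random decoding time it changes how fast the error probability can fall. Truong and Tan [2] measured this effect for codes of expected length $N$ and rate $C-\rho_N$, where $\rho_N\to0$ and $\rho_N\sqrt N\to\infty$. They showed that the best error probability is $\exp(-(B/C+o(1))N\rho_N)$. Each nat of redundancy therefore buys $B/C$ nats of reliability. This ratio is a pure number, so it can be compared across channels. We ask which channel makes it smallest, when the alphabet size, and possibly the capacity, is given.

### A. Related Works

The ratio $B/C$ governs all three asymptotic regimes of variable-length feedback coding. Let $C>0$ and $B<\infty$. Burnashev [3] proved that the reliability function is
$$\mathsf E(R)=B\left(1-\frac RC\right),\qquad 0<R<C. \tag{1}$$
For a fixed error probability $\delta\in(0,1)$, Polyanskiy, Poor and Verdú [4] found the first-order behavior of the largest code size $M^*(N,\delta)$. The achievability bound of Yavas and Tan [5] and the recent converse of Yavas [6] give
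$$\ln M^*(N,\delta)=\frac{NC}{1-\delta}-\frac CB\ln N+o(\ln N). \tag{2}$$
The comparison between $B$ and $C$ used in this literature comes from convexity (see, e.g., [6, Sec. II]). For a channel with $m$ inputs and a capacity-achieving input distribution $p$, it reads
$$C\le\Big(1-\sum_xp_x^2\Big)B\le\Big(1-\frac1m\Big)B. \tag{3}$$

The closest earlier results are modified log-Sobolev inequalities for the complete graph. They improve (3) when applied to each column of the channel matrix. In this way the estimates of Bobkov and Tetali [7] give $B\ge4C$ for two inputs. Gu and Polyanskiy [9, Theorem 1] found the sharp nonlinear inequality for the uniform measure. It implies our bound (10) *when the uniform input distribution achieves capacity*, and our constant $\gamma_m$ is their log-Sobolev constant. Müller-Hermes, Stilck França and Wolf [8, Theorem 3.1] computed the linear constant for an arbitrary measure $p$. It depends on $\min_xp_x$, and its gain over (3) vanishes as this minimum tends to zero. To our knowledge, the minimum of $B/C$ over all channels with $m\ge3$ inputs has not been determined.

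For fixed-length codes with binary inputs, extremal channels were studied by Guillén i Fàbregas, Land and Martinez [10] and by Alsan [11]. A symmetric channel mixed with an uninformative output also appears as an optimizer in the work of Shvets [12] on minimax channel design.

### B. Main Contributions

Capacity is the radius, in relative entropy, of the set of output distributions, and $B$ is its diameter. Jung's theorem [13] states that the squared diameter of $m$ points in Euclidean space is at least $2m/(m-1)$ times their squared radius. Since relative entropy is locally a squared distance, one might expect $B/C\ge2m/(m-1)$. This is false for every $m\ge3$, because the worst channel is not very noisy. We prove the correct statement and two extensions.

1. We find the least value of $B$ at every capacity, together with the extremal channels (Theorem 1). The difficulty is that the optimal input distribution $p$ is unknown, and symmetrizing the channel can lower its capacity. We bound the relevant function from below by a function that is homogeneous of some degree $\kappa$, up to a linear term (Lemma 1). Weighting the inputs by $p_x^\kappa$ then removes the dependence on $p$.
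2. We show that noncommuting states cannot beat the classical extremal channels (Theorem 2). For this we combine a matrix inequality for the homogeneous function with a form of Frenkel's integral formula [14].
3. We solve the same radius–diameter problem for Rényi divergences of finite order $\alpha>1/2$ (Theorem 3).

### C. Notational Conventions

Logarithms are natural. We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. Functions of Hermitian matrices are defined by the spectral calculus. The output distribution of a DMC for input $x$ is $W_x$, and outputs that never occur are deleted. Throughout, $m\ge2$ is an integer and $k=m-1$.

### D. Organization of the Paper

Section II contains the definitions and results. Sections III and IV prove the achievability and converse parts of Theorem 1. Section V proves the two extensions. The longer proofs of lemmas are in the appendices.

## II. Problem Definition and Main Results

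**Definition 1.** An $(M,N)$ *variable-length feedback code* sends one of $M$ equiprobable messages. Each channel input is a function of the message and the past outputs. The decision is made at a stopping time $\tau$ of the outputs, with $\mathbb E\tau\le N$. Fix $\rho_N\to0$ with $\rho_N\sqrt N\to\infty$. The *optimal moderate deviations constant* $E^*$ is the supremum of $\liminf_N-(\ln\mathsf P_{\rm e})/(N\rho_N)$ over families of codes with $\ln M\ge N(C-\rho_N)$, where $\mathsf P_{\rm e}$ is the average error probability.

For a DMC, let
$$C=\max_pI(X;Y),\qquad B=\max_{x,x'}D(W_x\|W_{x'}). \tag{4}$$
If $C>0$ and $B<\infty$, then
$$E^*=B/C. \tag{5}$$
This is [2, Theorem 1]. The full-support assumption on $p$ made there is not needed, by [6, Theorem 1].

**Definition 2.** For $\lambda\in(0,1)$ and $\varepsilon\in[0,1)$, the channel $S_{\lambda,\varepsilon}$ has inputs $\{1,\dots,m\}$. It returns the input with probability $(1-\varepsilon)(1+k\lambda)/m$, each other symbol with probability $(1-\varepsilon)(1-\lambda)/m$, and an erasure with probability $\varepsilon$. Put
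$$c(\lambda)=\frac{1+k\lambda}{m}\ln(1+k\lambda)+\frac{k(1-\lambda)}m\ln(1-\lambda),\qquad d(\lambda)=\lambda\ln\frac{1+k\lambda}{1-\lambda}, \tag{6}$$
$$\gamma_m=\inf_{0<\lambda<1}\frac{d(\lambda)}{c(\lambda)}. \tag{7}$$
For $m\ge3$, the infimum is attained at a unique point $\lambda_m$ (Lemma 2). Set $\lambda_2=0$ and
$$\mathcal K_m=\{(\lambda,\varepsilon)\in(0,1)\times[0,1):\ \lambda=\lambda_m,\ \text{ or }\ \lambda>\lambda_m\text{ and }\varepsilon=0\}. \tag{8}$$
The function $c$ increases strictly from $0$ to $\ln m$. So each $C\in(0,\ln m)$ equals $(1-\varepsilon)c(\lambda)$ for exactly one $(\lambda,\varepsilon)\in\mathcal K_m$, which we call the *pair associated with* $C$. Define
$$b_m(C)=(1-\varepsilon)d(\lambda)=\begin{cases}\gamma_mC,& C\le c(\lambda_m),\\ d(c^{-1}(C)),& C>c(\lambda_m).\end{cases} \tag{9}$$

**Theorem 1.**

(a) *For every $C\in(0,\ln m)$ and $B\in[b_m(C),\infty)$, some channel $S_{\lambda,\varepsilon}$ has these values of $C$ and $B$.*

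(b) *Let a DMC with $C>0$ and $B<\infty$ have a capacity-achieving distribution $p$ supported on at most $m$ inputs. Then $C<\ln m$ and*
$$B\ \ge\ \frac{1-1/m}{1-\sum_xp_x^2}\;b_m(C)\ \ge\ b_m(C). \tag{10}$$
*Such a $p$ exists whenever the channel matrix has rank at most $m$, in particular when there are at most $m$ inputs or at most $m$ outputs.*

(c) *If $B=b_m(C)$ in (b), then $p$ is uniform on $m$ inputs. Restricting the channel to these inputs and merging outputs with proportional columns gives $S_{\lambda,\varepsilon}$, up to relabeling, where $(\lambda,\varepsilon)$ is the pair associated with $C$.*

Since $b_m(C)/C=d(\lambda)/c(\lambda)\ge\gamma_m$, we can combine Theorem 1 with (1), (2) and (5).

**Corollary 1.** *For every DMC of rank at most $m$ with $C>0$ and $B<\infty$,*
$$E^*\ge\frac{b_m(C)}C\ge\gamma_m,\qquad \mathsf E(R)\ge b_m(C)\Big(1-\frac RC\Big)\quad(0<R<C),$$
*and the coefficient $C/B$ in (2) is at most $1/\gamma_m$. None of these bounds can be improved.*

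**Remark 1.** We add four comments.

- The constant $\gamma_2=4$ is not attained. For $m\ge3$, the constant $\gamma_m$ is attained by $S_{\lambda_m,0}$, which has $m$ inputs and $m$ outputs. By [9, Proposition 2], $\gamma_m=1+(1+o(1))/\ln m$. The table gives rounded values, which are not used in the proofs.

| $m$ | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| $\gamma_m$ | 4 | 2.94 | 2.55 | 2.02 | 1.74 |
| $\lambda_m$ | 0 | 0.25 | 0.33 | 0.41 | 0.44 |
| bound on $B/C$ from (3) | 2 | 1.50 | 1.33 | 1.14 | 1.07 |

- Let $Q$ be the capacity-achieving output distribution. The proof of (b) also gives $\max_xD(Q\|W_x)\ge(1-1/m)b_m(C)-C$, with equality for the extremal channel. The left side is the red-alert exponent of [17], so the same channel minimizes it.
- If $m$ hypotheses have pairwise relative entropies at most $B$, then $I(X;Y)\le b_m^{-1}(B)$ under every prior. This is the best bound of its kind that holds for all priors.
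- For $C<c(\lambda_m)$ the extremal channel has $m+1$ outputs. We do not determine the least $B$ at such a capacity among channels with only $m$ outputs.

For density matrices, let $D(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$.

**Theorem 2.** *Let $\rho_1,\dots,\rho_m$ be density matrices of any finite dimension, with $B=\max_{x,x'}D(\rho_x\|\rho_{x'})<\infty$. Let $p$ attain the Holevo capacity*
$$C=\max_p\sum_xp_xD\Big(\rho_x\Big\|\sum_{x'}p_{x'}\rho_{x'}\Big),$$
*and assume $C>0$. Then $C<\ln m$ and (10) holds.*

The Rényi version needs the following functions, which are also used in all the proofs.

**Definition 3.** For real $s$, define $\phi_s$ on $(-1,\infty)$ by $\phi_s(0)=\phi_s'(0)=0$ and $\phi_s''(z)=(1+z)^{s-2}$. Explicitly,
$$\phi_0(z)=z-\ln(1+z),\quad \phi_1(z)=(1+z)\ln(1+z)-z,\quad \phi_s(z)=\frac{(1+z)^s-1-sz}{s(s-1)}\ \ (s\ne0,1).$$
At $z=-1$ we use the limiting value, which is finite exactly when $s>0$. Let $U_\lambda$ equal $k\lambda$ with probability $1/m$ and $-\lambda$ with probability $k/m$. For a fixed $r\in(0,2)$, put
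$$u(\lambda)=\mathbb E\phi_r(U_\lambda),\qquad v(\lambda)=\mathbb E\phi_{r-1}(U_\lambda). \tag{11}$$
For $m\ge3$, let $\lambda_{m,r}$ be the unique minimizer of $v/u$ on $(0,1)$ (Lemma 2), and let $\lambda_{2,r}=0$. Define $\mathcal K_{m,r}$ by (8), with $\lambda_{m,r}$ in place of $\lambda_m$.

When $r=1$, we have
$$u=c,\qquad u+v=\mathbb E[U_\lambda\ln(1+U_\lambda)]=(1-1/m)\,d. \tag{12}$$
Hence $\lambda_{m,1}=\lambda_m$ and $\mathcal K_{m,1}=\mathcal K_m$.

Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_yP(y)^\alpha Q(y)^{1-\alpha}$. The Rényi diameter of a DMC is $B_\alpha=\max_{x,x'}D_\alpha(W_x\|W_{x'})$. Its Rényi radius is [18]
$$C_\alpha=\min_Q\max_xD_\alpha(W_x\|Q)=\max_p\frac{\alpha}{\alpha-1}\ln\sum_y\Big(\sum_xp_xW_x(y)^\alpha\Big)^{1/\alpha}. \tag{13}$$

**Theorem 3.** *Let $\alpha\in(1/2,\infty)\setminus\{1\}$, $r=1/\alpha$ and $\Gamma\in(0,\ln m)$. Let $(\lambda,\varepsilon)$ be the unique pair in $\mathcal K_{m,r}$ with*
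$$(1-\varepsilon)u(\lambda)=\frac{e^{(r-1)\Gamma}-1}{r(r-1)}. \tag{14}$$
*Among DMCs with at most $m$ inputs and $C_\alpha=\Gamma$, the diameter $B_\alpha$ is minimized by the $m$-ary symmetric channel whose probabilities of the correct symbol, of each wrong symbol and of an erasure are in the proportion*
$$(1-\varepsilon)(1+k\lambda)^r\ :\ (1-\varepsilon)(1-\lambda)^r\ :\ m\varepsilon. \tag{15}$$

## III. Achievability Proof

Two lemmas identify the best symmetric channels. Fix $r\in(0,2)$. Differentiating (11) gives
$$u'(\lambda)=\frac km\int_{-\lambda}^{k\lambda}(1+z)^{r-2}\,dz,\qquad v'(\lambda)=\frac km\int_{-\lambda}^{k\lambda}(1+z)^{r-3}\,dz. \tag{16}$$
Both derivatives are positive. The tangent to the curve $(v,u)$ at $\lambda$ has slope and intercept
$$\theta(\lambda)=\frac{u'(\lambda)}{v'(\lambda)},\qquad\beta(\lambda)=u(\lambda)-\theta(\lambda)v(\lambda). \tag{17}$$
For $\kappa>0$, define the positively homogeneous function
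$$h_\kappa(z)=k^{\kappa-1}z_-^\kappa-z_+^\kappa.$$
Its coefficients are chosen so that
$$\mathbb EU_t=\mathbb Eh_\kappa(U_t)=0\qquad\text{for all }t\in(0,1). \tag{18}$$

**Lemma 1.** *Let $\lambda\in(0,1)$, $\theta=\theta(\lambda)$ and $\beta=\beta(\lambda)$, and suppose $\beta\ge0$. There exist $\kappa>1$, $\omega>0$ and $\nu\in\mathbb R$ such that*
$$G(z):=\theta\phi_{r-1}(z)-\phi_r(z)+\beta-\nu z-\omega h_\kappa(z)\ \ge\ 0\qquad\text{for all }z>-1. \tag{19}$$
*The inequality is strict for $z\notin\{-\lambda,0,k\lambda\}$.*

*Proof:* The proof is in Appendix A. ∎

**Lemma 2.** *If $m\ge3$, then $v/u$ has a unique minimizer $\lambda_{m,r}$ on $(0,1)$. Moreover, $\beta(\lambda_{m,r})=0$ and $\beta>0$ on $(\lambda_{m,r},1)$. If $m=2$, then $\beta>0$ on $(0,1)$, and $v/u$ has infimum $1$, which is not attained.*

*Proof:* The proof is in Appendix B. ∎

By (12), Lemma 2 justifies Definition 2 and shows that $\gamma_2=4$. For every $r$, it also gives
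$$\beta(\lambda)\ge0\quad\text{and}\quad\varepsilon\beta(\lambda)=0\qquad\text{for all }(\lambda,\varepsilon)\in\mathcal K_{m,r}. \tag{20}$$

**Remark 2.** Using a minorant that touches at the atoms of the extremal law is the classical method for moment problems [22]. The feature we need is that its nonlinear part can be taken to be homogeneous.

**Proposition 1 (Achievability of Theorem 1).** *Part (a) of Theorem 1 holds.*

*Proof:* By symmetry and concavity, the uniform input achieves the capacity of $S_{\lambda,\varepsilon}$, which is therefore $(1-\varepsilon)c(\lambda)$. Two distinct rows of $S_{\lambda,\varepsilon}$ differ by an exchange of two entries, and their relative entropy is $(1-\varepsilon)d(\lambda)$.

Let $(\lambda,\varepsilon)$ be the pair associated with $C$. For $t\in[\lambda,1)$, the channel $S_{t,\,1-C/c(t)}$ has capacity $C$ and diameter $C\,d(t)/c(t)$. This diameter is continuous in $t$, equals $b_m(C)$ at $t=\lambda$, and tends to infinity as $t\to1$. ∎

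## IV. Converse Proof

The converse rests on two further lemmas. The number of inputs enters through the first.

**Lemma 3.** *Let $\{A_x\}$ be at most $m$ Hermitian matrices with $\sum_xA_x=0$, and let $\kappa>1$. Then $\sum_x\operatorname{tr}h_\kappa(A_x)\ge0$.*

*Proof:* Suppose first that the $A_x$ are real numbers $a_x$. At most $k$ of them are negative, so
$$\sum_x(a_x)_+^\kappa\le\Big(\sum_x(a_x)_+\Big)^\kappa=\Big(\sum_x(a_x)_-\Big)^\kappa\le k^{\kappa-1}\sum_x(a_x)_-^\kappa.$$
The matrix case is needed only for Theorem 2 and is proved in Appendix C. ∎

**Lemma 4.** *Let $r\in(0,2)$ and $(\lambda,\varepsilon)\in\mathcal K_{m,r}$. Let $p$ be a strictly positive distribution on a finite set $\mathcal S$. For $x\in\mathcal S$, let $Z_x\ge-1$ be a bounded random variable with*
$$\mathbb EZ_x=0,\qquad\mathbb E\phi_r(Z_x)=(1-\varepsilon)u(\lambda),\qquad\mathbb E\phi_{r-1}(Z_x)<\infty.$$
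*Suppose that*
$$\sum_xp_x^\kappa\,\mathbb Eh_\kappa(Z_x)\ge0\qquad\text{for all }\kappa>1. \tag{21}$$
*Then there is a distribution $\mu$ on $\mathcal S$ such that*
$$\sum_x\mu_xp_x\ge\sum_xp_x^2, \tag{22}$$
$$\sum_x\mu_x\,\mathbb E\phi_{r-1}(Z_x)\ge(1-\varepsilon)v(\lambda). \tag{23}$$
*For this $\mu$, if all $Z_x>-1$ and (23) is an equality, then every $Z_x$ lies in $\{-\lambda,0,k\lambda\}$ almost surely.*

*Proof:* By (20), Lemma 1 applies at $\lambda$. Take $\kappa$ and $G$ from it, and put $\mu_x=p_x^\kappa/\sum_{x'}p_{x'}^\kappa$. Under $X\sim p$, the variables $p_X^{\kappa-1}$ and $p_X$ are similarly ordered, so their covariance is nonnegative. This is (22).

If some $Z_x$ has an atom at $-1$, then $\phi_{r-1}(-1)$ is finite and (19) extends to $-1$ by continuity. Therefore
$$0\le\sum_x\mu_x\mathbb EG(Z_x)\le\theta\sum_x\mu_x\mathbb E\phi_{r-1}(Z_x)-(1-\varepsilon)u(\lambda)+\beta \tag{24}$$
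$$=\theta\Big[\sum_x\mu_x\mathbb E\phi_{r-1}(Z_x)-(1-\varepsilon)v(\lambda)\Big]. \tag{25}$$
Here, the second inequality in (24) uses (21) and $\mathbb EZ_x=0$. Equality (25) uses $\beta=(1-\varepsilon)\beta=(1-\varepsilon)(u-\theta v)$, which follows from (20). This proves (23). Equality in (23) forces $G(Z_x)=0$ almost surely for each $x$, and the last claim follows from Lemma 1. ∎

**Proposition 2 (Converse of Theorem 1).** *Parts (b) and (c) of Theorem 1 hold.*

*Proof:* Since $B<\infty$, every entry of the channel matrix is positive. Let $p$ achieve capacity, let $\mathcal S$ be its support, and let $Q=\sum_xp_xW_x$. By [19, Theorem 4.5.1], $D(W_x\|Q)=C$ for all $x\in\mathcal S$.

If the rank is at most $m$, the rows lie in an affine space of dimension at most $m-1$. By Carathéodory's theorem, $Q$ is then a convex combination of at most $m$ of the rows indexed by $\mathcal S$. The coefficients form an input distribution with mutual information $C$. This proves the last sentence of (b). From now on, assume $|\mathcal S|\le m$.

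*1) The inequality.* For $x\in\mathcal S$, put $z_x(y)=W_x(y)/Q(y)-1$ and $Z_x=z_x(Y)$, where $Y\sim Q$. Then
$$\mathbb EZ_x=0,\qquad\mathbb E\phi_1(Z_x)=C,\qquad\mathbb E\phi_0(Z_x)=D(Q\|W_x). \tag{26}$$
As $C>0$, we have $|\mathcal S|\ge2$, so $1+Z_x<1/p_x$. Taking an $x$ with $p_x\ge1/m$ gives
$$C=\mathbb E[(1+Z_x)\ln(1+Z_x)]<\ln m. \tag{27}$$
Let $(\lambda,\varepsilon)$ be the pair associated with $C$.

For every $y$ we have $\sum_xp_xz_x(y)=0$. Also $h_\kappa(p_xz)=p_x^\kappa h_\kappa(z)$. Hence Lemma 3 gives (21), and Lemma 4 applies with $r=1$. Expanding the logarithms shows that, for $x\in\mathcal S$,
$$C+D(Q\|W_x)=\sum_{x'}p_{x'}D(W_{x'}\|W_x)\le(1-p_x)B. \tag{28}$$
Consequently,
$$\Big(1-\frac1m\Big)B\ \ge\ \Big(1-\sum_xp_x^2\Big)B\ \ge\ \sum_x\mu_x(1-p_x)B \tag{29}$$
$$\ge\ C+\sum_x\mu_xD(Q\|W_x) \tag{30}$$
$$\ge\ (1-\varepsilon)\big(u(\lambda)+v(\lambda)\big)\ =\ \Big(1-\frac1m\Big)b_m(C). \tag{31}$$
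Here, (29) follows from $|\mathcal S|\le m$ and (22), (30) follows from (28), and (31) follows from (23), (26) and (12). This proves (10).

*2) The case of equality.* If $B=b_m(C)$, every step in (29)–(31) is an equality. The first step shows that $p$ is uniform on $m$ inputs. By Lemma 4, the last shows that $z_x(y)\in\{-\lambda,0,k\lambda\}$ for all $x\in\mathcal S$ and all $y$.

Fix $y$. Suppose that $i$ of the numbers $z_x(y)$ equal $k\lambda$ and $j$ equal $-\lambda$. Their sum is zero, so $j=ik$. Since $i+j\le m$, we get $i\le1$. Thus either all the $z_x(y)$ vanish, or one equals $k\lambda$ and all the others equal $-\lambda$.

Outputs with the same vector $(z_x(y))_{x\in\mathcal S}$ have proportional columns, and we merge them. Let $q_x=Q\{y:z_x(y)=k\lambda\}$. The equation $\mathbb EZ_x=0$ reads $mq_x=\sum_{x'}q_{x'}$, so all the $q_x$ are equal. The merged channel is therefore $S_{\lambda,\varepsilon'}$ for some $\varepsilon'$. Its capacity is $C$, so $\varepsilon'=\varepsilon$. ∎

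## V. Proofs of the Extensions

### A. Quantum States

The next lemma supplies a replacement for the likelihood ratio.

**Lemma 5.** *Let $\rho,\sigma$ be positive definite density matrices. For $s\ge0$, put*
$$T(s)=(\sigma+sI)^{-1/2}(\rho-\sigma)(\sigma+sI)^{-1/2}.$$
*There is a random variable $Z$, taking values between the extreme eigenvalues of $T(0)$, such that*
$$\mathbb EZ=0,\qquad\mathbb E\phi_1(Z)=D(\rho\|\sigma),\qquad\mathbb E\phi_0(Z)=D(\sigma\|\rho), \tag{32}$$
$$\mathbb Eh_\kappa(Z)=(\kappa-1)\int_0^\infty\operatorname{tr}h_\kappa(T(s))\,ds\qquad\text{for all }\kappa>1. \tag{33}$$

*Proof:* The proof is in Appendix D. ∎

**Remark 3.** The identities (32) restate Frenkel's formula [14]; related representations are developed in [15], [16]. We derive them together with (33), which is the form needed to apply Lemma 3.

*Proof of Theorem 2:* Since $B<\infty$, the states have a common support, and we may assume they are positive definite. Let $\sigma=\sum_xp_x\rho_x$ and let $\mathcal S$ be the support of $p$. Optimality of $p$ gives $D(\rho_x\|\sigma)=C$ for $x\in\mathcal S$ [20].

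For $x\in\mathcal S$, apply Lemma 5 to $(\rho_x,\sigma)$ to obtain $Z_x$ and $T_x(s)$. Then (26) holds with $D(\sigma\|\rho_x)$ in place of $D(Q\|W_x)$. Both $\rho_x$ and $\sigma-p_x\rho_x$ are positive definite. Hence $0<1+Z_x<1/p_x$, and (27) follows.

For every $s$ we have $\sum_xp_xT_x(s)=0$. By (33) and Lemma 3,
$$\sum_xp_x^\kappa\,\mathbb Eh_\kappa(Z_x)=(\kappa-1)\int_0^\infty\sum_x\operatorname{tr}h_\kappa\big(p_xT_x(s)\big)\,ds\ \ge\ 0.$$
This is (21). Lemma 4 involves only the individual laws of the $Z_x$, so it applies. Expanding the traces gives
$$C+D(\sigma\|\rho_x)=\sum_{x'}p_{x'}D(\rho_{x'}\|\rho_x)\le(1-p_x)B,$$
which replaces (28). The chain (29)–(31) now proves (10). ∎

### B. Rényi Divergences

*Proof of Theorem 3:* The function $u$ increases strictly from $0$ to $(m^{r-1}-1)/(r(r-1))$. So (14) has exactly one solution in $\mathcal K_{m,r}$.

Consider a DMC with at most $m$ inputs, $C_\alpha=\Gamma$ and $B_\alpha<\infty$. Let $p$ attain the maximum in (13), and let $\mathcal S$ be its support. Put $w(y)=\sum_xp_xW_x(y)^\alpha$, and discard the outputs with $w(y)=0$. For $x\in\mathcal S$, define
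$$K=\sum_yw(y)^r=e^{(1-r)\Gamma},\qquad Q(y)=\frac{w(y)^r}K,\qquad Z_x=\frac{W_x(Y)^\alpha}{w(Y)}-1,\quad Y\sim Q.$$
Then $\sum_xp_xZ_x=0$, so (21) holds by Lemma 3.

By optimality of $p$, the derivative $\partial K/\partial p_x=rK(1+\mathbb EZ_x)$ is the same for all $x\in\mathcal S$. Since $\sum_xp_x\mathbb EZ_x=0$, each $\mathbb EZ_x$ is zero. Moreover, $\mathbb E(1+Z_x)^r=1/K$. Hence
$$\mathbb E\phi_r(Z_x)=\frac{1/K-1}{r(r-1)}=(1-\varepsilon)u(\lambda). \tag{34}$$

Next,
$$\sum_{x'}p_{x'}\sum_yW_{x'}(y)^\alpha W_x(y)^{1-\alpha}=K\,\mathbb E(1+Z_x)^{r-1}=K\big[1+(r-1)(r-2)\mathbb E\phi_{r-1}(Z_x)\big],$$
and all these quantities are finite. The function $H(t)=(e^{(\alpha-1)t}-1)/(\alpha-1)$ is strictly increasing, with $H(0)=0$. Subtracting $1$ and dividing by $\alpha-1=(1-r)/r$, we obtain
$$(1-p_x)H(B_\alpha)\ \ge\ \sum_{x'}p_{x'}H\big(D_\alpha(W_{x'}\|W_x)\big)=\frac{K-1}{\alpha-1}+Kr(2-r)\,\mathbb E\phi_{r-1}(Z_x). \tag{35}$$
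The coefficient $r(2-r)$ is positive because $\alpha>1/2$. Averaging (35) with the distribution $\mu$ of Lemma 4 gives
$$\Big(1-\frac1m\Big)H(B_\alpha)\ \ge\ \frac{K-1}{\alpha-1}+Kr(2-r)(1-\varepsilon)v(\lambda). \tag{36}$$

It remains to check the channel (15). The sum $\sum_yw(y)^r$ is concave in $p$ when $r<1$ and convex when $r>1$. By symmetry, the uniform distribution therefore attains the maximum in (13). With this $p$, the distribution $Q$ gives mass $\varepsilon$ to the erasure and $(1-\varepsilon)/m$ to each other output. So $Z_x$ is $0$ with probability $\varepsilon$ and otherwise has the law of $U_\lambda$. The first equality in (34), together with (14), shows that $C_\alpha=\Gamma$. All divergences between distinct rows are equal, so (35) and (36) are equalities. This channel thus minimizes $B_\alpha$. ∎

## Appendix A: Proof of Lemma 1

Put $\Psi=\theta\phi_{r-1}-\phi_r+\beta$ and $z_0=k\lambda$. Then
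$$\Psi(0)=\beta,\qquad\Psi'(0)=0,\qquad\Psi''(z)=(1+z)^{r-3}(\theta-1-z). \tag{A.1}$$
For any $\nu$, $\omega$ and $\kappa>0$, (18) gives $\mathbb EG(U_t)=\theta v(t)-u(t)+\beta$. By (17), this function of $t$ and its derivative vanish at $t=\lambda$. That is,
$$G(z_0)+kG(-\lambda)=0,\qquad G'(z_0)=G'(-\lambda). \tag{A.2}$$
So if $G$ and $G'$ vanish at one of the points $-\lambda$ and $z_0$, they vanish at both.

**Case 1: $\theta\le1$.** Take $\kappa=3$. Then $G$ is twice continuously differentiable, and $G(z)=\Psi(z)-\nu z+\omega z^3$ for $z\ge0$. Define $\omega$ and $\nu$ by
$$2\omega z_0^3=\Psi(z_0)-z_0\Psi'(z_0)=\beta-\int_0^{z_0}z\Psi''(z)\,dz,\qquad\nu=\Psi'(z_0)+3\omega z_0^2.$$
These choices give $G(z_0)=G'(z_0)=0$. Also $\omega>0$, because $\beta\ge0$ and $\Psi''<0$ on $(0,\infty)$. By (A.2) and Rolle's theorem, $G'$ has three distinct zeros $-\lambda<\xi<z_0$.

For $z>0$ and $0<t<1$,
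$$\frac{G''(z)}z=6\omega-(1+z)^{r-3}\Big(1+\frac{1-\theta}z\Big),\qquad\frac{G''(-t)}t=(1-t)^{r-3}\Big(1-\frac{1-\theta}t\Big)-6\omega k^2.$$
The first expression increases strictly in $z$ and tends to $6\omega$. The second is negative for $t\le1-\theta$, and increases strictly to infinity on $(1-\theta,1)$. Hence there are points $-1<a\le0\le b$ such that $G'$ is strictly increasing on $(-1,a]$, strictly decreasing on $[a,b]$, and strictly increasing on $[b,\infty)$.

Three distinct zeros are possible only if one lies in the interior of each of these intervals. So $G'$ has the sign pattern $-,+,-,+$, with changes at $-\lambda$, $\xi$ and $z_0$. Since $G(-\lambda)=G(z_0)=0$, the function $G$ is positive everywhere else.

**Case 2: $\theta>1$.** Take $\nu=0$.

*1) Negative arguments.* By (A.1), $\Psi''(-t)=(1-t)^{r-3}(\theta-1+t)$ has positive Taylor coefficients. So $\Psi(-t)=\beta+\sum_{j\ge2}a_jt^j$ on $(0,1)$, with all $a_j>0$. It follows that $s\mapsto\ln\Psi(-e^s)$ is strictly convex and has positive derivative. Let $\kappa>0$ be its slope at $s=\ln\lambda$. The tangent line gives
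$$\Psi(-t)\ge\Psi(-\lambda)\,(t/\lambda)^\kappa,\qquad0<t<1,$$
with equality only at $t=\lambda$. Put $\omega=\Psi(-\lambda)/(k^{\kappa-1}\lambda^\kappa)>0$. Then $G$ and $G'$ vanish at $-\lambda$, and $G$ is positive on the rest of $(-1,0)$. Also $G(0)=\beta\ge0$.

*2) The exponent exceeds one.* For $z\ge0$, write $G(z)=\omega z^\kappa-F(z)$, where $F=-\Psi$. By (A.2), $G(z_0)=G'(z_0)=0$. Hence $F(z_0)>0$ and $\kappa=z_0F'(z_0)/F(z_0)$.

Let $z_1=\theta-1>0$. By (A.1), $F$ is negative on $(0,z_1]$ and convex on $[z_1,\infty)$. So $z_0>z_1$ and
$$F'(z_0)\ge\frac{F(z_0)-F(z_1)}{z_0-z_1}>\frac{F(z_0)}{z_0}.$$
Thus $\kappa>1$. In particular, $G'(0)=0$.

*3) Positive arguments.* We have $G''(z)=\omega\kappa(\kappa-1)z^{\kappa-2}-(1+z)^{r-3}(z-z_1)$, which is positive on $(0,z_1]$. For $z=e^s>z_1$, its sign is that of
$$\ln\big(\omega\kappa(\kappa-1)\big)+(\kappa-2)s+(3-r)\ln(1+e^s)-\ln(e^s-z_1).$$
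This function is strictly convex in $s$. So on $[0,\infty)$, the function $G'$ starts at zero and has at most three strictly monotone pieces, in the order increasing, decreasing, increasing.

The function $G$ first rises from $G(0)\ge0$ and later reaches $G(z_0)=0$. So $G'$ is negative somewhere in $(0,z_0)$. As $G'(z_0)=0$, the third piece exists and contains $z_0$ in its interior. Hence $G'$ has the sign pattern $+,-,+$ on $(0,\infty)$, with the last change at $z_0$. Therefore $G>0$ on $(0,\infty)\setminus\{z_0\}$. ∎

## Appendix B: Proof of Lemma 2

By (17), $\beta=(u^2/v')\,(v/u)'$. So $\beta$ is continuous and has the sign of $(v/u)'$.

Suppose $\beta(\lambda)=0$. For $t\in(0,1)\setminus\{\lambda\}$, Lemma 1 and (18) give $\theta(\lambda)v(t)-u(t)=\mathbb EG(U_t)>0$. Hence
$$\frac{v(t)}{u(t)}>\frac1{\theta(\lambda)}=\frac{v(\lambda)}{u(\lambda)}.$$
So any zero of $\beta$ is the unique minimizer of $v/u$. In particular, $\beta$ has at most one zero.

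Next, $\beta$ is positive at points arbitrarily close to $1$. If $r\le1$, this holds because $u$ is bounded and $v(\lambda)\to\infty$ as $\lambda\to1$. If $1<r<2$, then $u'$ and $v$ are bounded while $v'\to\infty$ by (16). In that case $\theta v\to0$, and $\beta$ tends to $\lim_{\lambda\to1}u(\lambda)>0$.

Near zero, we use $\phi_s(z)=z^2/2+(s-2)z^3/6+O(z^4)$, $\mathbb EU_\lambda^2=k\lambda^2$ and $\mathbb EU_\lambda^3=k(k-1)\lambda^3$. These give
$$\frac{v(\lambda)}{u(\lambda)}=1-\frac{m-2}3\lambda+O(\lambda^2). \tag{B.1}$$
If $m\ge3$, then $\beta$ is negative at points arbitrarily close to $0$. So it has exactly one zero and is positive to the right of it.

If $m=2$, then (16) gives
$$v'(\lambda)-u'(\lambda)=\frac12\int_0^\lambda z\big[(1-z)^{r-3}-(1+z)^{r-3}\big]dz>0.$$
Thus $v/u>1$, and by (B.1) its infimum is $1$. There is no minimizer, so $\beta$ has no zero and is positive throughout. ∎

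## Appendix C: Proof of Lemma 3 for Matrices

We use Rotfel'd's inequality [21]: if the matrices $J_x$ are positive semidefinite and $f$ is convex with $f(0)=0$, then
$$\sum_x\operatorname{tr}f(J_x)\le\operatorname{tr}f\Big(\sum_xJ_x\Big). \tag{C.1}$$
To see this, let $V=[J_1^{1/2}\ \cdots\ J_m^{1/2}]$. The matrices $VV^*=\sum_xJ_x$ and $V^*V$ have the same nonzero eigenvalues, and $V^*V$ has diagonal blocks $J_x$. Deleting the off-diagonal blocks cannot increase the trace of a convex function.

By adding zero matrices, assume that there are exactly $m$ matrices $A_x$. Fix $t>0$ and let $J_x=(A_x+tI)_+$. Since $\sum_xA_x=0$,
$$\sum_xJ_x=mtI+\sum_x(-A_x-tI)_+.$$
Applying (C.1) with $f(z)=(z-mt)_+$ gives
$$\sum_x\operatorname{tr}(A_x-ktI)_+\le\sum_x\operatorname{tr}(-A_x-tI)_+.$$
Multiply by $\kappa(\kappa-1)t^{\kappa-2}$ and integrate over $t>0$. The left side becomes $k^{1-\kappa}\sum_x\operatorname{tr}(A_x)_+^\kappa$, and the right side becomes $\sum_x\operatorname{tr}(A_x)_-^\kappa$. ∎

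## Appendix D: Proof of Lemma 5

Let $\Delta=\rho-\sigma$. Let $t_0\le t_1$ be the extreme eigenvalues of $T(0)$. Since $\rho+sI$ is positive definite, all eigenvalues of every $T(s)$ exceed $-1$. The function
$$g(t)=\operatorname{tr}(\Delta-t\sigma)_+=\max_{0\le\Pi\le I}\operatorname{tr}\Pi(\Delta-t\sigma)$$
is convex on $\mathbb R$. It equals $-t$ for $t\le t_0$ and $0$ for $t\ge t_1$. Hence $1+g'(t+)$ is the distribution function of a random variable $Z\in[t_0,t_1]$, and $\mathbb E(Z-t)_+=g(t)$. Taking $t\le t_0$ shows that $\mathbb EZ=0$. Both $\mathbb E(-Z-t)_+$ and $\operatorname{tr}(-\Delta-t\sigma)_+$ equal $g(-t)-t$. Thus
$$\mathbb E(\pm Z-t)_+=\operatorname{tr}(\pm\Delta-t\sigma)_+. \tag{D.1}$$

For $t>0$, let $n_\pm(s,t)$ count the eigenvalues of $\pm T(s)$ that exceed $t$. By Sylvester's law of inertia, this is also the number of eigenvalues of $\pm\Delta-t\sigma$ that exceed $ts$. So (D.1) gives
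$$\int_0^\infty n_\pm(s,t)\,ds=\frac{\mathbb E(\pm Z-t)_+}t=\mathbb E\int_0^\infty\mathbf 1\Big\{\frac{\pm Z}{1+s}>t\Big\}ds.$$
The two outer expressions are the tails of two measures on $\mathbb R\setminus\{0\}$. These tails are finite and agree, so the measures are equal. For every Borel function $f\ge0$ on $(-1,\infty)$ with $f(0)=0$, we therefore have
$$\int_0^\infty\operatorname{tr}f(T(s))\,ds=\mathbb E\int_0^\infty f\Big(\frac Z{1+s}\Big)ds. \tag{D.2}$$
For $f(z)=z_\pm^\kappa$, the right side is $\mathbb EZ_\pm^\kappa/(\kappa-1)$, which is finite. This proves (33).

For $a\in[0,1]$, let $\eta(a)=\operatorname{tr}(\sigma+a\Delta)\ln(\sigma+a\Delta)$. Then $\eta'(a)=\operatorname{tr}\Delta\ln(\sigma+a\Delta)$. The resolvent formula for the derivative of the logarithm gives
$$\eta''(a)=\int_0^\infty\operatorname{tr}\Big[\big(\Delta(\sigma+a\Delta+sI)^{-1}\big)^2\Big]ds=\int_0^\infty\operatorname{tr}\Big[T(s)^2\big(I+aT(s)\big)^{-2}\Big]ds=\mathbb E\frac{Z^2}{1+aZ}.$$
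The last step is (D.2) with $f(z)=z^2/(1+az)^2$. Finally,
$$D(\rho\|\sigma)=\eta(1)-\eta(0)-\eta'(0)=\int_0^1(1-a)\eta''(a)\,da=\mathbb E\phi_1(Z),$$
$$D(\sigma\|\rho)=\eta(0)-\eta(1)+\eta'(1)=\int_0^1a\,\eta''(a)\,da=\mathbb E\phi_0(Z).$$
This proves (32). ∎
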